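# Pessimism without Penalties in Asynchronous Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Q-learning on data that cover only an optimal policy rely on subtracting a confidence penalty from each update. We show that the penalty can be dropped. The classical update, started from a negative constant and run with a suitable learning-rate schedule, finds an $\varepsilon$-optimal policy from one Markovian trajectory with $\widetilde O\big(SC^\star/((1-\gamma)^4\varepsilon^2)\big)$ samples, plus a lower-order mixing term. Here $S$ is the number of states, $\gamma$ the discount factor and $C^\star$ the single-policy concentrability coefficient. The bound improves on that of Hoeffding-penalized Q-learning by a factor $1/(1-\gamma)$, and the schedule needs no knowledge of the coverage, the mixing time or the target accuracy. For value estimation we prove a matching lower bound, valid for every constant initialization and every schedule based on time and visit history.

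## 1 Introduction

Asynchronous Q-learning (Watkins and Dayan, 1992) reads one transition at a time and moves one entry of a table toward a sampled Bellman target. It stores no model and need not know which policy produced the data. This makes it a natural method for learning from logged experience, where many state-action pairs appear rarely or never.

### 1.1 Motivation

Write $H=1/(1-\gamma)$. If every state-action pair has stationary probability at least $\mu_{\min}$, the sample complexity of Q-learning has leading term $H^4/(\mu_{\min}\varepsilon^2)$ (Li et al., 2024a). Yan, Li, Chen and Fan (2022) removed the need for full coverage by changing the algorithm. They subtract a lower-confidence-bound (LCB) penalty from each target and force the value estimates to increase. This gives $SC^\star H^5/\varepsilon^2$, which variance reduction lowers to $SC^\star H^3/\varepsilon^2$ for small $\varepsilon$. Two questions remain.

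- *Is the penalty needed?* A poorly sampled action can look good by chance, and the maximum over actions then spreads the error. It is unclear whether the original update can avoid this and keep the $\varepsilon^{-2}$ rate.
- *What does partial coverage cost Q-learning?* The bound for Q-learning with a Hoeffding penalty has one more factor of $H$ than the full-coverage bound. It is unclear whether that factor is necessary.

### 1.2 Main contributions

- *Q-learning without penalization.* We keep the update unchanged and choose only the initial value and the learning rates. The last iterate estimates the optimal value with sample complexity $\widetilde O(SC^\star H^4/\varepsilon^2)$, and the actions with the best recorded Q-values form an $\varepsilon$-optimal policy (Theorem 1). With smaller rates, the greedy policy of the last iterate also attains the $\varepsilon^{-2}$ rate (Theorem 2).
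- *Lower bounds for all schedules.* For value estimation, no constant initialization and no schedule based on time and visit history improves on $SC^\star H^4/\varepsilon^2$. The negative start matters: from zero, every such schedule needs order $\varepsilon^{-3}$ samples on long-horizon problems (Theorem 3).

| Algorithm | Coverage | Penalty | Samples, omitting logarithms and mixing terms |
|---|---|---|---|
| Q-learning (Li et al., 2024a) | all pairs | none | $H^4/(\mu_{\min}\varepsilon^2)$ |
| LCB Q-learning (Yan et al., 2022) | one policy | Hoeffding | $SC^\star H^5/\varepsilon^2$ |
| Variance-reduced LCB Q-learning (Yan et al., 2022) | one policy | Bernstein | $SC^\star(H^3/\varepsilon^2+H^4/\varepsilon)$ |
| **Q-learning (Theorem 1)** | one policy | none | $SC^\star H^4/\varepsilon^2$ |

## 2 Models and assumptions

**Discounted Markov decision processes.** The MDP has $S$ states, $A$ actions, deterministic rewards $r\in[0,1]$ and discount factor $\gamma\in[1/2,1)$. For a pair $x=(s,a)$, let $P_x$ be the law of the next state. We write $V^\pi$ for the value of a policy and $V^\star,Q^\star$ for the optimal values, and we fix a deterministic optimal policy $\pi^\star$. For an initial distribution $\rho$, put $V(\rho)=\sum_s\rho(s)V(s)$ and
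$$d^\star_\rho=(1-\gamma)\sum_{j\ge0}\gamma^j\rho P_{\pi^\star}^j,$$
where $P_\pi$ is the state transition matrix of $\pi$.

**Sampling mechanism.** We observe transitions $(x_t,s_t')$ for $t=1,\dots,T$. Given the past and $x_t$, the state $s'_t$ has law $P_{x_t}$.

**Assumption 1.** The data form one trajectory of a stationary behavior policy, started anywhere. The chain $(x_t)$ is uniformly ergodic, with stationary law $\mu_{\mathsf b}$ and total-variation mixing time $t_{\mathsf{mix}}=t_{\mathsf{mix}}(1/4)$. Independent draws $x_t\sim\mu_{\mathsf b}$ are also allowed, with $t_{\mathsf{mix}}=1$.

**Assumption 2.** For all $s$, we have $d^\star_\rho(s)\le C^\star\mu_{\mathsf b}(s,\pi^\star(s))$.

Our bounds depend on coverage only through
$$\Gamma=\sum_s\frac{d^\star_\rho(s)}{\mu_{\mathsf b}(s,\pi^\star(s))},\qquad\text{which satisfies}\qquad 1\le\Gamma\le\min\Big\{SC^\star,\frac1{\mu_{\min}}\Big\},$$
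with the convention $0/0=0$.

**Q-learning.** Starting from a constant table $Q_0$, and with $V_t(s)=\max_aQ_t(s,a)$, the algorithm sets
$$Q_t(x_t)=(1-\eta_t)Q_{t-1}(x_t)+\eta_t\big[r(x_t)+\gamma V_{t-1}(s'_t)\big]\tag{1}$$
and leaves the other entries unchanged.

## 3 Asynchronous Q-learning without penalization

### 3.1 Algorithm

> **Algorithm 1.** The inputs are $T$, a confidence level $\delta\in(0,1)$ and a tolerance $\kappa\in(0,1/2]$.
>
> 1. Put $\iota=\log(60ST/\delta)$, $\lambda=1/\iota$, $K=\lceil H\iota^2\rceil$, $\tau=\lfloor T/K\rfloor$ and $m=c_0H\iota^2/\kappa^2$, where $c_0=2\cdot10^8$. Initialize $Q_0\equiv-H$.
> 2. Stage $k=1,\dots,K$ consists of the times $(k-1)\tau<t\le k\tau$ and has *quota* $m_k=\lceil m\,e^{2k\lambda/H}\rceil$. Apply (1) with $\eta_t=\lambda/m_k$ at the first $m_k$ visits to each pair in the stage. At all other times, $\eta_t=0$.
> 3. Return $Q_T$ and the *record policy* $\widehat\pi(s)\in\arg\max_a\max_{t\le T}Q_t(s,a)$.

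**The transient.** Let $q_t$ be the *noise-free run*. It has the same start, visits and rates as $Q_t$, but each target is averaged over the next state. We call $Q^\star-q_t\ge0$ the *transient*. Since the initial value lies at least $H$ below every true value, an entry built from $N$ successive backups has a transient of at least $\gamma^NH$.

**Implicit pessimism.** The quota allows each pair a total step of at most $\lambda$ per stage. The transient therefore cannot shrink much faster than $He^{-k\lambda/H}$ anywhere in the table. The rates decay just fast enough to keep the accumulated noise below a fraction $\kappa$ of it. A rarely visited pair soon fails to fill its quota and keeps the larger transient of an earlier stage. In effect, each entry is stopped early, at an accuracy that its own data support.

**Computation and memory.** The algorithm uses $O(SA)$ memory and has the per-step cost of ordinary Q-learning. The record needs one number and one action per state, and it never feeds back into (1).

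### 3.2 Theoretical guarantees

The symbol $\lesssim$ hides universal constants.

**Theorem 1.** Under Assumptions 1 and 2, run Algorithm 1 with $\kappa=1/2$. With probability at least $1-\delta$, both of the following hold.

(a) For all $t\le T$, entrywise,
$$\tfrac12(Q^\star-q_t)\le Q^\star-Q_t\le\tfrac32(Q^\star-q_t).$$
In particular, no entry is ever overestimated.

(b) The value estimate and the record policy satisfy
$$\max\big\{V^\star(\rho)-V_T(\rho),\ V^\star(\rho)-V^{\widehat\pi}(\rho)\big\}\lesssim\sqrt{\frac{\Gamma\iota^5}{T(1-\gamma)^4}}+\frac{\Gamma t_{\mathsf{mix}}\iota^3}{T(1-\gamma)^2}.$$

Part (a) uses neither assumption and holds even if the pairs $x_t$ are chosen adaptively. By part (b), any accuracy $\varepsilon\in(0,H]$ is reached with
$$\widetilde O\left(\frac{SC^\star}{(1-\gamma)^4\varepsilon^2}+\frac{SC^\star t_{\mathsf{mix}}}{(1-\gamma)^2\varepsilon}\right)$$
samples. Compared with Theorem 1 of Yan et al. (2022), this saves a factor $H$ in the leading term and removes the term $C^\star t_{\mathsf{mix}}H^3/\varepsilon$, at the price of more logarithms. Since $\Gamma\le1/\mu_{\min}$, the same run also attains the full-coverage leading term.

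**Theorem 2.** Under the same assumptions, run Algorithm 1 with $\kappa=1/(40H\iota)$. With probability at least $1-\delta$, every deterministic policy $\pi$ that is greedy for $Q_T$ satisfies
$$V^\star(\rho)-V^{\pi}(\rho)\lesssim\sqrt{\frac{\Gamma\iota^7}{T(1-\gamma)^6}}+\frac{\Gamma t_{\mathsf{mix}}\iota^3}{T(1-\gamma)^2}.$$

## 4 Lower bounds for Q-learning

### 4.1 Algorithm class

A *schedule* is any rule that determines $\eta_t\in[0,1]$ from $t$ and the earlier times at which $x_t$ was visited. The rule is the same for all pairs and may be tuned to all problem parameters. This covers Algorithm 1, as well as constant, polynomial and rescaled linear rates indexed by time or by visit count.

### 4.2 Theoretical limits

**Theorem 3.** There is a universal $c>0$ with the following property. Let $C\ge4$, $H\ge1/c$, $S\ge4H$ and $0<\varepsilon\le cH$. Suppose that (1), with some schedule and some constant initial value $q_0\in\mathbb R$, achieves
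$$\mathbb E\sum_s\rho(s)\,|V_T(s)-V^\star(s)|\le\varepsilon$$
on every instance with $S$ states, three actions, independent samples and $C^\star\le C$.

(a) Then $T\ge c\,SCH^4/\varepsilon^2$.

(b) If $q_0=0$ and $H\ge L/c$, where $L=\log(H/\varepsilon)$, then $T\ge c\,SCH^5/(\varepsilon^3L^5)$.

Taking $\delta=\varepsilon/H$ in Theorem 1 shows that (a) is tight up to logarithms. Part (b) shows that the change of initial value from $0$ to $-H$ changes the best achievable exponent of $\varepsilon$.

## 5 Related works

**Offline RL and pessimism.** Confidence penalties give single-policy guarantees in Jin et al. (2021) and Rashidinejad et al. (2021). Li et al. (2024b) attain the minimax rate $SC^\star H^3/\varepsilon^2$ with a penalized model-based method. Liu et al. (2020) instead filter out poorly covered pairs. The closest model-free results are those of Yan et al. (2022) and Shi et al. (2022), both of which use penalties. Our record policy is the analogue of the policy tracked in the proofs of Yan et al.

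**Q-learning.** Under full coverage, Li et al. (2024a) prove the $H^4$ rate, with a lower bound for constant and rescaled linear rates. Our lower bound uses the same source of error, overestimation between tied actions. Peng (2026b) obtains an additive hitting-time cost and asks for lower bounds for broader classes of step sizes. In online learning, Even-Dar and Mansour (2001) replace exploration bonuses by very large initial values, and Tiapkin et al. (2023) replace them by random learning rates.

**Proof techniques.** Sandwiching Q-learning between simpler recursions appears in Wainwright (2019). We combine this idea with risk-sensitive Bellman operators (Howard and Matheson, 1972), which O'Donoghue (2021) used for optimism, and with the reflected sums of Page (1954). Lemma 4 uses a total-variance bound in the style of Azar et al. (2013). Peng (2026a) studies initialization error through a particle representation related to the walk in Appendix D.

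## 6 Discussion

Partial coverage does not require changing the Q-learning update. With a suitable start and schedule, $SC^\star$ simply replaces $1/\mu_{\min}$ in the leading term. The remaining factor $H$ above the minimax rate is, for value estimation, a limit of the update itself.

Several points remain open. The lower bounds concern value estimates from independent samples, and we do not prove their analogues for policies. We do not know whether $H^6$ in Theorem 2 can be lowered, or whether the mixing term is optimal. The constants and logarithmic factors are far from practical.

---

## A Notation

Inequalities and functions of vectors are entrywise, and $\mathsf{Var}_x(V)$ is the variance of $V$ under $P_x$. We assume $T\ge K$, since otherwise no update occurs and Theorems 1 and 2 are trivial. Time $0$ forms stage $0$, and the idle times after $K\tau$ are counted in stage $K$. For $0\le k\le K$, put
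$$\Delta_k=e^{-k\lambda/H},\quad m_k=\lceil m/\Delta_k^2\rceil,\quad\theta_k=\sqrt{H/m_k},\quad\beta_k=\theta_k/H,\quad D_k=\tfrac H2\Delta_k^{1+4\lambda}.$$
We have $\lambda\le1/4$, $\Delta_K\le e^{-\iota}$ and $\Delta_k^\lambda\ge1/3$. Hence $D_k\ge H\Delta_k/162$, and
$$\theta_k\le\frac{\kappa\lambda\Delta_k}{\sqrt{c_0}}\le\frac{\kappa\lambda D_k}{80H}\le\frac14.\tag{2}$$

For offsets $b=(b_0,\dots,b_K)$, define $q^b_0\equiv-H+b_0$ and $v^b_t=\max_aq_t^b(\cdot,a)$, and in stage $k$ set
$$q_t^b(x_t)=(1-\eta_t)q^b_{t-1}(x_t)+\eta_t\big[r(x_t)+b_k+\gamma P_{x_t}v^b_{t-1}\big].$$
Each entry of $q^b_t$ is nondecreasing and convex in $b$. Zero offsets give the noise-free run $q_t$, with values $v_t$. By induction, $q_t$ is nondecreasing in $t$, and
$$-H\le q_t\le r+\gamma Pv_t\le Q^\star.\tag{3}$$

For $\beta>0$, define the monotone operator
$$(\mathcal T_\beta V)(x)=r(x)+\beta^{-1}\log P_xe^{\beta\gamma V}.$$

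## B Analysis for Q-learning without penalization (Theorems 1 and 2)

### B.1 Preliminary facts

The following lemmas are proved in Appendix C. The first two replace the sampling noise by small offsets.

**Lemma 1.** With probability at least $1-Te^{-\iota}$, there are tables $R_t\ge Q_t$ with $R_0\equiv-H+\theta_0$ that change only at $x_t$, and only when $\eta_t>0$. In stage $k$ they satisfy
$$R_t(x_t)\le(1-\eta_t)R_{t-1}(x_t)+\eta_t\big[(\mathcal T_{\beta_k}V_{t-1})(x_t)+\theta_k\big].$$

**Lemma 2.** Let $b=(4H\theta_0,4\theta_1,\dots,4\theta_K)$. With probability at least $1-2Te^{-\iota}$, we have $q_t^{-b}\le Q_t\le q_t^b$ for all $t$.

**Lemma 3.** Let $n\ge1$ and $\mu_{\mathsf b}(x)>0$. A fixed window of at least $200\iota(n+t_{\mathsf{mix}})/\mu_{\mathsf b}(x)$ consecutive times contains at least $n$ visits to $x$, with probability at least $1-e^{-\iota}$.

**Lemma 4.** For a deterministic policy $\pi$, put
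$$g(s)=V^\star(s)-Q^\star(s,\pi(s)),\qquad w(s)=\frac1H+\frac{\mathsf{Var}_{s,\pi(s)}(V^\star)}{H^2}.$$
If a vector $E\ge0$ satisfies $E\ge g+(1-\lambda w/20)\,\gamma P_\pi E$, then $V^\star-V^\pi\le2E+3He^{-\iota}$.

We work on the events of Lemmas 1 and 2.

### B.2 Step 1: comparing the noise with the transient

Let $B=(H/2,\lambda D_1/H,\dots,\lambda D_K/H)$. We claim that
$$q^B_t\le Q^\star-D_k\qquad\text{for all $t$ in stage $k$.}\tag{4}$$
This holds at $t=0$ because $Q^\star\ge0$. Suppose it holds before a time $t$ in stage $k\ge1$, and fix $x$. Every target used for $x$ in this stage up to time $t$ is at most $Q^\star(x)-D_k+(1+\lambda)D_k/H$. These targets have total weight $\alpha=1-\prod(1-\eta_u)\le\lambda$, where the product runs over the corresponding visits. Therefore
$$q_t^B(x)\le Q^\star(x)-D_k-(1-\alpha)(D_{k-1}-D_k)+\alpha(1+\lambda)D_k/H.$$
Now $D_{k-1}-D_k\ge\lambda(1+4\lambda)D_k/H$ and $(1-\lambda)(1+4\lambda)\ge1+\lambda$. This proves (4).

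By (2), the offsets of Lemma 2 obey $b\le\kappa B$. Monotonicity and convexity in the offsets give
$$q_t^b\le(1-\kappa)q_t+\kappa q_t^B\le q_t+\kappa(Q^\star-q_t),\qquad q_t^{-b}\ge2q_t-q_t^b.$$
Lemma 2 then yields, for $t$ in stage $k$,
$$|Q_t-q_t|\le\kappa(Q^\star-q_t)\qquad\text{and}\qquad Q_t\le Q^\star-D_k.\tag{5}$$
This proves Theorem 1(a). Evaluating (5) at an action that maximizes $q_T(s,\cdot)$ also gives
$$0\le V^\star-V_T\le(1+\kappa)(V^\star-v_T).\tag{6}$$

### B.3 Step 2: bounding the transient

Put $\zeta=\sqrt{\iota m\Gamma/\tau}$. We show that, with probability at least $1-STe^{-\iota}$,
$$V^\star(\rho)-v_T(\rho)\lesssim H\zeta+H\iota\, t_{\mathsf{mix}}\Gamma/\tau.\tag{7}$$
This is trivial if $\zeta\ge1$. Otherwise, since $\zeta\ge T^{-1/2}\ge\Delta_K$, there is $k_*\le K$ with $\zeta/2\le\Delta_{k_*}\le\zeta$. Write $x^\star_s=(s,\pi^\star(s))$ and define
$$m_*=\frac m{\Delta_{k_*}},\qquad\sigma_s=\frac{200\iota(m_*+t_{\mathsf{mix}})}{\tau\mu_{\mathsf b}(x^\star_s)},\qquad p_s=\min\{24\sigma_s,2H\},\qquad h=2(I-\gamma P_{\pi^\star})^{-1}p.$$
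Let $G_k=2H\Delta_k^{1-\lambda}$. Then
$$G_k\le\min\{2H,6H\Delta_k\},\qquad G_k-G_{k+j}\le j\lambda(1-\lambda)G_k/H.\tag{8}$$

**Progress within a block.** Fix $s$ with $p_s<2H$, and let $j=\lceil\sigma_s\rceil\le H$. Group the first $k_*$ stages into consecutive blocks of $j$ stages, the last of which may be incomplete. By Lemma 3 and a union bound over states and blocks, every complete block contains at least $jm_*/\sigma_s$ visits to $x^\star_s$.

Consider the complete block of stages $k+1,\dots,k+j$. Its nonzero rates are at least
$$\frac{\lambda\Delta_{k+j}^2}{2m}\ge\frac{\lambda\Delta_k}{4m_*}.$$
Either $x_s^\star$ fills its quota in some stage of the block, or all its visits are used. In both cases its rates sum to at least $\lambda\min\{1,j\Delta_k/(4\sigma_s)\}$. Since $1-e^{-y}\ge(1-\lambda)y$ on $[0,\lambda]$, the total weight of its targets in the block satisfies
$$\alpha\ge\lambda(1-\lambda)\min\{1,j\Delta_k/(4\sigma_s)\}.$$
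It follows from (8) that
$$\alpha\,(p_s+G_k/H)\ge G_k-G_{k+j}.\tag{9}$$
Indeed, if the minimum equals $1$, use $p_s\ge2(j-1)\ge(j-1)G_k/H$. Otherwise use $p_s\Delta_k/(4\sigma_s)=6\Delta_k\ge G_k/H$.

**Induction over time.** Let $E_t(s)=V^\star(s)-q_t(x^\star_s)$. We claim that
$$E_t\le G_{\lfloor t/\tau\rfloor}+h\qquad\text{for all }t\le k_*\tau.\tag{10}$$
This is clear at $t=0$ and at states with $p_s=2H$. For any other state, put $\bar E_t=E_t(s)-\gamma(P_{\pi^\star}h)(s)$. We carry the additional hypothesis that $\bar E_{k\tau}\le G_k+p_s$ at each of its block boundaries $k\tau$. This also holds at time $0$.

Let $t$ lie in the block that begins after time $k\tau$. Since $V^\star-v_u\le E_u$, the induction hypothesis shows that each update of $x_s^\star$ at a time $u\in(k\tau,t]$ satisfies
$$\bar E_u\le(1-\eta_u)\bar E_{u-1}+\eta_u\gamma G_k.$$
If these updates have total weight $\alpha_t$, then
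$$\bar E_t\le G_k+p_s-\alpha_t(p_s+G_k/H).$$
At the end of a complete block, (9) gives $\bar E_t\le G_{k+j}+p_s$. Before the end, (8) gives $G_k-G_{\lfloor t/\tau\rfloor}\le2(j-1)\le p_s$, so $\bar E_t\le G_{\lfloor t/\tau\rfloor}+2p_s$. Since $h=2p+\gamma P_{\pi^\star}h$, this proves (10).

Finally, $q_t$ is nondecreasing in $t$, so
$$V^\star(\rho)-v_T(\rho)\le G_{k_*}+2H\sum_sd^\star_\rho(s)p_s\lesssim H\zeta+\frac{H\iota(m_*+t_{\mathsf{mix}})\Gamma}\tau.$$
As $\iota m_*\Gamma/\tau\le2\zeta$, this proves (7).

### B.4 Step 3: from values to policies

**The record policy.** Let $\widehat V=\max_{t\le T}V_t$ and $E=V^\star-\widehat V\in[0,2H]$. Fix $s$, put $x=(s,\widehat\pi(s))$, and take $g,w$ from Lemma 4 for $\widehat\pi$.

By (5), an update at time $t$ in stage $k$ uses values $V_{t-1}\le V^\star-z_k$, where $z_k=\max\{E,D_k\}$. Lemma 1 therefore gives some $k\in\{0,\dots,K\}$ with
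$$\widehat V(s)\le\mathcal T_{\beta_k}(V^\star-z_k)(x)+\theta_k.$$
The case $k=0$ covers the initial value $R_0$, because $V^\star-z_0\ge-H$.

Write $\beta=\beta_k$. By Cauchy–Schwarz,
$$\mathcal T_\beta(V^\star-z_k)(x)\le r(x)+\frac1{2\beta}\log P_xe^{2\beta\gamma V^\star}+\frac1{2\beta}\log P_xe^{-2\beta\gamma z_k}.$$
The first two terms sum to at most $Q^\star(x)+2\beta\,\mathsf{Var}_x(V^\star)$, since $e^y\le1+y+y^2$ for $|y|\le1$.

For the third term, let $\varphi(y)=2H(1-e^{-y/(2H)})$ and $M=\varphi^{-1}(P_x\varphi(z_k))$. Then $M\ge D_k$ and $\varphi(M)\ge P_x\varphi(E)$. Since $2\beta\gamma\le1/(2H)$, Jensen's inequality bounds the third term by $-\gamma M$. Using (2) and $\gamma\ge1/2$, we obtain
$$E(s)\ge g(s)+\gamma M-2\theta_kHw(s)\ge g(s)+\Big(1-\frac{\lambda w(s)}{20}\Big)\gamma M.$$

The function $\varphi$ is concave, vanishes at $0$, and has slope at least $1/3$ on $[0,2H]$. Applying it to both sides shows that $3\varphi(E)$ satisfies the hypothesis of Lemma 4. As $\varphi(E)\le E\le V^\star-V_T$, we conclude that
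$$V^\star-V^{\widehat\pi}\le6(V^\star-V_T)+3He^{-\iota}.\tag{11}$$

**The greedy policy.** Let $\kappa=\lambda/(40H)$, let $\pi$ be greedy for $Q_T$, and put $E=V^\star-V_T$. For $x=(s,\pi(s))$, relations (5), (3) and (6) give
$$E(s)=g(s)+(Q^\star-Q_T)(x)\ge g(s)+(1-\kappa)\gamma P_x(V^\star-v_T)\ge g(s)+(1-2\kappa)\gamma P_xE.$$
Since $2\kappa\le\lambda w/20$, Lemma 4 shows that (11) also holds for $\pi$.

### B.5 Step 4: combining the bounds

Because $\tau\ge T/(4H\iota^2)$, relations (6) and (7) give
$$V^\star(\rho)-V_T(\rho)\lesssim\frac1\kappa\sqrt{\frac{\Gamma H^4\iota^5}T}+\frac{\Gamma t_{\mathsf{mix}}H^2\iota^3}T.$$
The term $3He^{-\iota}\le H/T$ in (11) is absorbed by this bound. The failure probabilities sum to at most $4STe^{-\iota}\le\delta$. The two choices of $\kappa$ yield Theorems 1(b) and 2. ∎

## C Auxiliary lemmas for Theorems 1 and 2

### C.1 Proof of Lemma 1

At an update in stage $k$ with $\eta_t>0$, put
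$$y_t=r(x_t)+\gamma V_{t-1}(s'_t),\qquad\psi_t=(\mathcal T_{\beta_k}V_{t-1})(x_t),\qquad X_t=\beta_k(y_t-\psi_t).$$
Put $X_t=0$ when $\eta_t=0$. Given the past and $x_t$, the variable $e^{X_t}$ has mean one. By Ville's maximal inequality and a union bound over $u$, with probability at least $1-Te^{-\iota}$,
$$\sum_{u\le i\le t,\ x_i=x_u}X_i\le\iota\qquad\text{for all }u\le t.$$
Define $Z_0\equiv0$ and $Z_t(x_t)=\max\{0,Z_{t-1}(x_t)+X_t\}$, with the other entries unchanged. On the event above, $0\le Z_t\le\iota$.

Let $k_t(x)$ be the stage of the latest update of $x$ with nonzero rate up to time $t$, or $0$ if there is none. Set
$$R_t(x)=Q_t(x)+\theta_{k_t(x)}\big(1-\lambda Z_t(x)\big)\ge Q_t(x).$$
At such an update, $\lambda\theta_k\beta_k=\eta_t$, so $\eta_ty_t-\lambda\theta_kZ_t\le\eta_t\psi_t-\lambda\theta_kZ_{t-1}$. Thus, at the entry $x_t$,
$$R_t\le(1-\eta_t)Q_{t-1}+\eta_t\psi_t+\theta_k(1-\lambda Z_{t-1})\le(1-\eta_t)R_{t-1}+\eta_t(\psi_t+\theta_k).$$
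The last step uses that $\theta_k$ is nonincreasing in $k$. ∎

### C.2 Proof of Lemma 2

Let $f_k(y)=(e^{\beta_ky}-1)/\beta_k$. This function is increasing and convex in $y$, and nonincreasing in $k$. It satisfies $f_k(y)\ge y$. When $|\beta_ky|\le1$, it also satisfies $f_k(y)\le y+\beta_ky^2$ and $f_k'(y)\le3$.

Put $U_t(x)=f_{k_t(x)}(R_t(x))\ge Q_t(x)$. Then $U_0\le-H+4H\theta_0$. Writing $y_t=(1-\gamma)(Hr)+\gamma V_{t-1}(s'_t)$ and using convexity gives
$$f_k(\psi_t)=\mathbb E[f_k(y_t)\mid\text{past},x_t]\le(1-\gamma)f_k(Hr)+\gamma P_{x_t}f_k(V_{t-1})\le r+\theta_k+\gamma P_{x_t}\max_aU_{t-1}(\cdot,a).$$
Also $f_k(\psi_t+\theta_k)\le f_k(\psi_t)+3\theta_k$. Applying $f_k$ to Lemma 1 therefore yields
$$U_t(x_t)\le(1-\eta_t)U_{t-1}(x_t)+\eta_t\Big[r(x_t)+4\theta_k+\gamma P_{x_t}\max_aU_{t-1}(\cdot,a)\Big].$$
By induction, $Q_t\le U_t\le q_t^b$.

The proof of Lemma 1 and this argument also apply to $(-Q,-V,-r)$, with $\min_a$ in place of $\max_a$, since they use only $|r|\le1$ and $|Q_t|\le H$. This gives $-Q_t\le-q_t^{-b}$. ∎

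### C.3 Proof of Lemma 3

Write $\mu=\mu_{\mathsf b}(x)$. After $j$ steps, the distance to stationarity is at most $2^{-\lfloor j/t_{\mathsf{mix}}\rfloor}$ (Levin and Peres, 2017, Section 4.5). For the stationary chain, the number of visits in $l$ steps therefore has mean $l\mu$ and variance at most $4t_{\mathsf{mix}}l\mu$.

Take $l=\lceil64(n+t_{\mathsf{mix}})/\mu\rceil$. By Chebyshev's inequality, there are at least $n$ visits with probability at least $3/4$. From any history, a window of length $t_{\mathsf{mix}}+l\le66(n+t_{\mathsf{mix}})/\mu$ thus has $n$ visits with probability at least $1/2$. The given window contains $\lceil\iota/\log2\rceil$ disjoint windows of that length. ∎

### C.4 Proof of Lemma 4

Write $r$ and $\mathsf{Var}$ for the reward and variance vectors of $\pi$. Since $\gamma P_\pi V^\star=V^\star-(g+r)$,
$$\gamma\,\mathsf{Var}(V^\star)\le\gamma P_\pi (V^{\star})^2-(V^{\star})^2+2H(g+r).$$
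Applying $(I-\gamma P_\pi)^{-1}$ turns the right side into $2HV^\star-(V^{\star})^2\le H^2$. Hence $(I-\gamma P_\pi)^{-1}w\le3$. We also have $w\le1$.

Run the chain $(s_j)$ of $\pi$, kill it with probability $1-\gamma$ after each step, and let $W$ be the sum of $w$ over its lifetime. From every state, $\mathbb P(W\ge9)\le1/3$. The strong Markov property and $w\le1$ then give $\mathbb P(W\ge10i)\le3^{-i}$ for integers $i\ge0$.

For the unkilled chain, let $N$ be the first $j$ with $\sum_{i<j}w(s_i)\ge10\iota$. Then $\mathbb E\gamma^N\le\mathbb P(W\ge10\iota)\le3e^{-\iota}$. For $j<N$ we have $\prod_{i<j}(1-\lambda w(s_i)/20)\ge1/2$. Iterating the hypothesis gives $E\ge\frac12\mathbb E\sum_{j<N}\gamma^jg(s_j)$, and so
$$V^\star-V^\pi=\mathbb E\sum_{j<N}\gamma^jg(s_j)+\mathbb E\big[\gamma^N(V^\star-V^\pi)(s_N)\big]\le2E+3He^{-\iota}.\qquad∎$$

## D Analysis for the lower bounds (Theorem 3)

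### D.1 Preliminary facts

**A backward walk.** The rates are functions of $\mathcal X=(x_1,\dots,x_T)$. Given the data, mark each time $t$ independently with probability $\eta_t$. A walker at pair $x$ with clock $t$ looks for the latest marked visit $u\le t$ to $x$.

- If there is none, it receives $q_0$ and stops.
- Otherwise it *hops*: it receives $r(x)$, moves to $s'_u$, sets its clock to $u-1$ and chooses an action.

The walker knows the data and the marks it has passed, and payoffs are discounted by $\gamma$ per hop. Conditioning on the mark at time $t$ shows that its optimal expected payoff obeys (1). This payoff therefore equals $Q_t(x)$.

A list of pairs is *crossed* in an interval if its pairs have marked visits there at decreasing times.

**Instances.** Every instance has an absorbing *sink* with zero reward, one action of which is sampled with probability $1/4$. Unspecified actions are never sampled, have zero reward and lead to the sink. When $q_0\le0$, they do not affect $V_t$. Leftover sampling mass goes to an isolated state. We use two gadgets, and call the first state of each its *head*.

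- A *path* is a deterministic chain of pairs with reward $1$ that ends in the sink.
- A *ladder* has states $1,\dots,\ell$, where $\ell\le H/8$ is a positive multiple of $4$. Each state has two identical actions with reward $1$. They advance one state with probability $1-1/\ell$ and otherwise lead to the sink. State $\ell+1$ is the sink.

To *replicate* a gadget with at most $H/2$ pairs at weight $\rho_0\le1$, take $\lceil S/H\rceil$ copies. Spread initial mass $\rho_0$ evenly over their heads, put the rest on the sink, and sample each gadget pair with probability $\mu=\rho_0/(SC)$. This fits within $S$ states. Each gadget state has $d^\star_\rho\le\rho_0/S$, so $C^\star\le C$.

A *unit* is a list of $2\ell$ pairs, each sampled with probability $\mu$. Let $F$ be the conditional probability, given $\mathcal X$, that it is not crossed in $[1,T]$. The pairs of a ladder, listed state by state, form a unit. The next two lemmas are proved in Appendix E.

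**Lemma 5.** Let $q_0=0$ and $n=\max\{\mu T,\ell^2\}$. There is an event $\mathcal E$, determined by $\mathcal X$ and of probability at least $0.999$, such that at the head of a ladder
$$\mathbb E[V_T-V^\star\mid\mathcal X]\ge\frac{\ell^2}{2048\sqrt n}\mathbf 1_{\mathcal E}-2\ell F.$$

**Lemma 6.** Let $k\ge1$ be an integer with $96k\ell\mu\le1$. If the concatenation of $12k$ disjoint units is crossed in $[1,T]$ with probability at least $1/2$, then $\mathbb P(F\le e^{-k/4})\ge1/12$.

### D.2 Step 1: arbitrary initial values

An MDP with zero rewards and an unsampled action shows that $q_0\le\varepsilon$. Replacing $q_0$ by $\min\{q_0,0\}$ moves every iterate by at most $\varepsilon$. We may therefore assume that $q_0\le0$ and that the error is at most $2\varepsilon$.

Choose $\ell\in[H/16,H/8]$ and replicate a path of $4\ell$ pairs at weight $1$. Let $\nu$ be the number of hops from its head, including hops at the sink. At the head,
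$$V^\star-V_T=\mathbb E\Big[\sum_{\nu\le j<4\ell}\gamma^j+|q_0|\gamma^\nu\,\Big|\,\mathcal X\Big].$$
Since $\gamma^{4\ell}\ge1/2$ and $\mathbb P(\nu<2\ell)=\mathbb EF$,
$$\ell\,\mathbb EF+|q_0|\,\mathbb E\gamma^\nu\le2\varepsilon.\tag{12}$$

Now replicate a ladder at weight $1$. Couple its visits and marks with those of the first $2\ell$ path pairs and the sink. A ladder walker that uses sampled actions follows a sublist of the path. Whenever the path walker reaches the sink, the ladder walker thus reaches it with at least as large a clock. It therefore makes at least $\nu-4\ell$ hops.

Let the ladder walker use a strategy that is optimal for initial value $0$ and takes only sampled actions. Changing the terminal payoff to $q_0$ costs at most $2|q_0|\mathbb E\gamma^\nu$. Lemma 5 and (12) give
$$2\varepsilon\ge\frac{0.999\,\ell^2}{2048\sqrt n}-4\varepsilon.$$
So $n\gtrsim\ell^4/\varepsilon^2$. For small $c$ this forces $n>\ell^2$, and hence $n=\mu T=T/(SC)$. This proves (a).

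### D.3 Step 2: zero initial value

Let $k=\lceil4L\rceil$, choose $\ell\in[H/(120k),H/(60k)]$, and put $\rho_0=2\varepsilon/\ell$. For small $c$, such an $\ell$ exists and $\rho_0\le1$. Replicate a path of $12k+1$ units at weight $\rho_0$. A walker that fails to cross the first $12k$ units loses reward at least $\ell$. The accuracy assumption thus forces a crossing probability of at least $1/2$, and Lemma 6 gives $\mathbb P(F\le\varepsilon/H)\ge1/12$.

Next take a single ladder with the same $\mu=\rho_0/(SC)$, and let $\rho$ be the point mass at its head. Give the head a third action with the same true value as the other two, leading to an absorbing state with constant reward. Sample each of the two new pairs with probability $1/4$. The new action is optimal, so $C^\star\le4$.

The extra action can only raise $V_T$ at the head. Lemma 5 therefore gives
$$\varepsilon\ge\Big(\frac1{12}-\frac1{1000}\Big)\Big(\frac{\ell^2}{2048\sqrt n}-\varepsilon\Big).$$
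As before, $\mu T=n\gtrsim\ell^4/\varepsilon^2$. Hence $T\gtrsim SC\ell^5/\varepsilon^3$, which proves (b). ∎

## E Auxiliary lemmas for Theorem 3

### E.1 Proof of Lemma 5

Split $[1,T]$ into at most $\ell/4$ cells of length at most $\lceil4T/\ell\rceil$. Put $M=\lceil30n/\ell\rceil$, and let $\mathcal E$ be the event that no ladder pair has more than $M$ visits in any cell. Each count has mean at most $M/6$. Chernoff's bound gives $\mathbb P(\mathcal E^c)\le\ell^22^{-M}\le10^{-3}$.

Condition on $\mathcal X\in\mathcal E$, and write $\bar V_i(t)=\mathbb E[V_t(i)\mid\mathcal X]\ge0$. Unrolling (1) gives
$$Q_t(i,a)=\sum_u\omega_{a,u}\big[1+\gamma\xi_uV_{u-1}(i+1)\big].$$
Here $u\le t$ ranges over the visits to $(i,a)$, and $\omega_{a,u}$ is the probability of hopping at $u$. The variables $\xi_u$ are independent Bernoulli$(1-1/\ell)$, and they are independent of the estimates at state $i+1$.

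Let $Y_a$ be the same sum with $\bar V_{i+1}(u-1)$ in place of $V_{u-1}(i+1)$. Since $Y_1$ and $Y_2$ are independent, $\mathbb E|Y_1-Y_2|\ge\frac12\mathbb E|Y_a-\mathbb EY_a|$ for each $a$. Jensen's inequality gives
$$\bar V_i(t)\ge\mathbb E\max\{Y_1,Y_2\}\ge\frac12\sum_a\Big(\mathbb EY_a+\frac14\mathbb E|Y_a-\mathbb EY_a|\Big).$$

Call a hop *short* if $u$ lies in the same cell as $t$. Let $\Sigma$ be the sum of the coefficients of $\xi_u$ in $Y_a$ over the at most $M$ short hops. Discard the other terms, pad with zeros to $M$ terms, and average the coefficients over permutations. By convexity, this gives
$$\mathbb E|Y_a-\mathbb EY_a|\ge\frac\Sigma M\,\mathbb E|X|,$$
where $X$ is a centered Binomial$(M,1/\ell)$ variable. Its variance satisfies $\sigma^2\ge M/(2\ell)\ge1$, and $\mathbb EX^4\le4\sigma^4$. Hölder's inequality yields $\mathbb E|X|\ge\sigma/2$.

Put $\chi=1/(64\sqrt n)$ and $\bar\gamma=\gamma(1-1/\ell)$. As $M\ell\le31n$, we obtain
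$$\bar V_i(t)\ge\frac12\sum_{a,u}\omega_{a,u}\Big[1+\bar\gamma\big(1+\chi\mathbf 1\{\text{short}\}\big)\bar V_{i+1}(u-1)\Big].$$

Unroll this inequality along a walk that always advances and chooses actions uniformly. It completes all $\ell$ hops with probability at least $1-F$. At most $\ell/4$ hops are not short, since each such hop enters an earlier cell. Each of the last $\ell/2$ rewards therefore gains a factor of at least $1+\chi\ell/4$.

Finally, $V^\star(1)=\sum_{j<\ell}\bar\gamma^j\le\ell$, and $\bar\gamma^j\ge1/4$ for $j<\ell$. Thus
$$\bar V_1(T)\ge(1-F)\Big(V^\star(1)+\frac{\chi\ell^2}{32}\Big)\ge V^\star(1)+\frac{\chi\ell^2}{32}-2\ell F.$$
Outside $\mathcal E$, the same argument applies with $\chi=0$. ∎

### E.2 Proof of Lemma 6

Consider $48k$ disjoint units and condition on $\mathcal X$. Let $p_i(I)$ be the probability that unit $i$ is crossed in the interval $I$, and let $\bar p(I)$ be its average over the units. Working backward from $T$, repeatedly cut off the shortest interval with $\bar p\ge1/2$. This gives cells $I_1,\dots,I_J$. The remaining times, together with $0$, form one further cell.

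Suppose $J<k$. Walk through $12k$ units drawn at random without replacement. A walker that crosses a unit while its clock stays in the same cell crosses it in an interval with $\bar p<1/2$. At least three quarters of the units are unused, so this has conditional probability at most $2/3$ at each step. The expected number of units started is therefore at most $3k$, and all $12k$ are crossed with probability at most $1/4$. The units are exchangeable, so the hypothesis implies $\mathbb P(J\ge k)\ge1/4$.

If $J\ge k$, the average of $\sum_{j\le k}p_i(I_j)$ over the units is at least $k/2$. This sum is then at least $k/4$ for at least a third of the units. Marks in disjoint intervals are independent, so each such unit has
$$F\le\prod_{j\le k}\big(1-p_i(I_j)\big)\le e^{-k/4}.$$
Exchangeability gives $\mathbb P(F\le e^{-k/4})\ge1/12$. ∎
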